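\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tY}{\widetilde{Y}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Res}{\operatorname*{Res}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\proofend}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
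\theorembodyfont{\rm}
\newtheorem{Def}[Lem]{Definition.}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Multi-parameter statistical model for linear stochastic\\[2mm]
differential equation with time delay:\\[2mm] a complete classification}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{Mathematics Subject Classifications}: 62B15, 62F12, 34K50.}
\footnotetext{\textit{Key words and phrases}: time delay; limit experiment; local
asymptotic quadraticity; periodic local asymptotic mixed normality; Hankel operator;
maximum likelihood estimator.}}

\begin{abstract}
Let a solution of
\[
 \dd X(t)=\int_{[-r,0]}X(t+u)\,(\mu_0+\vartheta_1\mu_1+\dots+\vartheta_d\mu_d)(\dd u)\,\dd t
 +\dd W(t)
\]
be observed up to time $T$, where the $\mu_j$ are known finite signed measures. At every
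$\vartheta\in\RR^d$, with no assumption on the characteristic roots, we construct a matrix
scaling and find all limit points of the local likelihood ratios as $T\to\infty$. For a
deterministic or sufficiently light-tailed initial process we give necessary and sufficient
conditions for local asymptotic normality, quadraticity, mixed normality and periodic mixed
normality. Necessity holds over all scalings. In the one-parameter model of Benke and Pap,
this settles the case of incommensurable frequencies and shows that their additional
conditions in the explosive case cannot be weakened. It also shows that mixed normality can
hold on the boundary of stability. The limit laws of the maximum likelihood estimator follow.
\end{abstract}

\section{Introduction}

We study the stochastic delay differential equation
\begin{equation}\label{SDDE}
 \begin{cases}
  \dd X(t)=\int_{[-r,0]}X(t+u)\,a_\vartheta(\dd u)\,\dd t+\dd W(t), & t\ge0,\\
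  X(t)=X_0(t), & t\in[-r,0],
 \end{cases}
\end{equation}
with $r>0$, an unknown parameter $\vartheta\in\RR^d$, and
\[
 a_\vartheta:=\mu_0+b_\vartheta,\qquad b_\xi:=\xi^{(1)}\mu_1+\dots+\xi^{(d)}\mu_d,\qquad
 \xi=(\xi^{(1)},\dots,\xi^{(d)})^\top\in\RR^d .
\]
Here $\mu_0,\dots,\mu_d$ are finite signed measures on $[-r,0]$, and $\mu_1,\dots,\mu_d$ are
linearly independent. The standard Wiener process $W$ and the continuous process $X_0$ are
independent, and the law of $X_0$ does not involve $\vartheta$. We ask when this model has
local asymptotic normality (LAN), quadraticity (LAQ), mixed normality (LAMN) or periodic
mixed normality (PLAMN).

Gushchin and K\"uchler \cite{GK99} treated the drift $\vartheta_1X(t)+\vartheta_2X(t-1)$ by
splitting the plane into eleven cases. They later strengthened one case to LAMN \cite{GK01},
and they proved LAN for general families of measures in the stationary regime \cite{GK03}.
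Several delays also appear in the thesis of Putschke \cite{Put}. We have not been able to
consult it, and it may contain special cases of Theorem \ref{limit} below.

The work closest to ours is that of Benke and Pap \cite{BP17}, which extends \cite{BP15}.
They take $d=1$, $\mu_0=0$ and an arbitrary $\mu_1$, and introduce a growth exponent
$v_\vartheta^*$. They prove LAN if $v_\vartheta^*<0$ and LAQ if $v_\vartheta^*=0$; see
\cite{BP21} for local alternatives in the second case. If $v_\vartheta^*>0$, they prove LAMN
when a certain set $H_\vartheta$ of frequencies is empty, and PLAMN when its elements have a
common divisor. These are sufficient conditions, obtained for one particular scaling, and
incommensurable frequencies are not covered.

We improve this result in two ways. Theorem \ref{limit} gives the limit experiments for
every $d$, all measures and every $\vartheta$. Theorem \ref{class} characterizes each of the
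four properties by a necessary and sufficient condition. The converse statements are new
even for $d=1$. They rest on the fact that the law of the limiting information determines
the singular values of certain Hankel operators, and that only finitely many of these
operators can share a spectrum.

The decomposition into asymptotically independent stable, critical and explosive parts is
classical for autoregressions, see Chan and Wei \cite{CW} and Jeganathan \cite{Jeg}. We take
the residue expansion of the regressor and the form of the one-dimensional limits from
\cite{GK99,BP17}, and the idea of absorbing a rotation into the scaling from \cite{GK01}.
Other borrowed ideas are credited where they are used.

From now on $\vartheta$ is fixed and is mostly dropped from the notation. For a finite
signed measure $b$ on $[-r,0]$ put $\widehat b(z):=\int\ee^{zu}\,b(\dd u)$. The
characteristic function of \eqref{SDDE} is
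\[
 h(z):=z-\widehat a_\vartheta(z),\qquad z\in\CC .
\]
We write $m(\lambda)$ for the multiplicity of a zero $\lambda$ of $h$. The sets of zeros with
$\Re\lambda>0$ and $\Re\lambda=0$ are denoted by $\Lambda^+$ and $\Lambda^0$. The fundamental
solution $x$ vanishes on $(-\infty,0)$ and satisfies
$x(t)=1+\int_0^t\int x(s+u)\,a_\vartheta(\dd u)\,\dd s$ for $t\ge0$. The variation of
constants formula \cite[(1.4)]{BP17}, \cite{GK00} can be written as
\begin{equation}\label{sol}
 X(t)=\int_{[0,r]}x(t-s)\,\nu(\dd s)+\int_0^tx(t-s)\,\dd W(s),\qquad t\ge0,
\end{equation}
where
\[
 \nu(\dd s):=X_0(0)\,\delta_0(\dd s)
 +\Bigl(\int_{[-r,-s]}X_0(s+u)\,a_\vartheta(\dd u)\Bigr)\dd s,\qquad s\in[0,r].
\]
We use the following known facts, see \cite[Chapter I]{Die}, \cite[Lemma 2.1]{GK00} or
\cite[Lemma 1.1]{BP17}.

\begin{Lem}\label{res}
Every right half-plane contains only finitely many zeros of $h$. The Laplace transform of
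$x$ is $1/h(z)$ for large $\Re z$. There is $\gamma>0$ such that
\[
 x(t)=\sum_{\lambda\in\Lambda^+\cup\Lambda^0}\Res_{z=\lambda}\frac{\ee^{zt}}{h(z)}
 +O(\ee^{-\gamma t}),\qquad t\ge0 .
\]
\end{Lem}

\section{Radon--Nikodym derivatives}

Let $\PP_{\vartheta,T}$ be the law of $(X(t))_{t\in[-r,T]}$. Put
\[
 Y_\xi(t):=\int_{[-r,0]}X(t+u)\,b_\xi(\dd u),
\]
and define $Y(t)\in\RR^d$ by $\xi^\top Y(t)=Y_\xi(t)$. A \emph{scaling} is a family of
invertible deterministic $d\times d$ matrices $R_T\to0$. Girsanov's theorem, in the form
\cite[(7.139)]{LS} used in \cite[Section 2]{BP17}, gives the following.

\begin{Lem}
For each $T>0$ the measures $\PP_{\theta,T}$, $\theta\in\RR^d$, are equivalent, and under
$\PP_{\vartheta,T}$
\[
 \log\frac{\dd\PP_{\vartheta+R_T\alpha,T}}{\dd\PP_{\vartheta,T}}
 =\alpha^\top\Delta_T-\frac12\alpha^\top J_T\alpha,\qquad\alpha\in\RR^d,
\]
where
\[
 \Delta_T:=R_T^\top\int_0^TY(t)\,\dd W(t),\qquad
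 J_T:=R_T^\top\int_0^TY(t)Y(t)^\top\dd t\;R_T .
\]
\end{Lem}

Call a random pair $(\Delta,J)$ \emph{quadratic} if $J$ is almost surely positive definite
and
\[
 \dd\QQ_\alpha:=\exp\bigl(\alpha^\top\Delta-\tfrac12\alpha^\top J\alpha\bigr)\,\dd\PP
\]
is a probability measure for every $\alpha$. Call it \emph{mixed normal} if, in addition,
$\Delta$ has conditional law $\mathcal N(0,J)$ given $J$. A quadratic pair is mixed normal if
and only if the law of $J$ under $\QQ_\alpha$ does not depend on $\alpha$. Indeed, both
statements say that $\EE(\ee^{\alpha^\top\Delta}\mid J)=\ee^{\alpha^\top J\alpha/2}$ for all
$\alpha$.

\begin{Def}
The model is \emph{LAQ} at $\vartheta$ if, for some scaling, $(\Delta_T,J_T)$ converges in
distribution to a quadratic pair as $T\to\infty$. It is \emph{PLAQ} if, for some scaling and
some $D>0$, such convergence holds along $T=kD+s$, $k\to\infty$, for each $s\in[0,D)$. It is
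\emph{weakly LAQ} if, for some scaling, every sequence $T_n\to\infty$ has a subsequence along
which such convergence holds. Requiring the limits to be mixed normal defines \emph{LAMN},
\emph{PLAMN} and \emph{weak LAMN}. Finally, \emph{LAN} is LAMN with a deterministic $J$.
\end{Def}

The notions LAN, LAQ, LAMN and PLAMN are those of \cite[Section 2]{BP15}. The weak notions
correspond to the terminology of Le Cam and Yang \cite{LY}.

\section{Local asymptotics of likelihood ratios}

For $\xi\in\RR^d$ and $t\ge0$ put $y_\xi(t):=\int x(t+u)\,b_\xi(\dd u)$. By Lemma \ref{res},
\begin{equation}\label{yres}
 y_\xi(t)=\sum_{\lambda\in\Lambda^+\cup\Lambda^0}P_{\xi,\lambda}(t)\,\ee^{\lambda t}
 +O(|\xi|\ee^{-\gamma t}),
\end{equation}
where
\[
 P_{\xi,\lambda}(t):=\sum_{\ell<m(\lambda)}c_{\xi,\lambda,\ell}\frac{t^\ell}{\ell!},\qquad
 c_{\xi,\lambda,\ell}:=\Res_{z=\lambda}\frac{(z-\lambda)^\ell\,\widehat b_\xi(z)}{h(z)} .
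\]
Let $y_\xi^+(t)$, $t\in\RR$, be the part of the sum in \eqref{yres} with
$\lambda\in\Lambda^+$. Define
\[
 N:=\{\xi:y_\xi^+=0\},\qquad
 N_m:=\{\xi\in N:c_{\xi,\lambda,\ell}=0\text{ for all }\lambda\in\Lambda^0,\ \ell>m\},
 \quad m\ge-1 .
\]
Choose a basis $\xi_1,\dots,\xi_d$ of $\RR^d$ adapted to the chain
$N_{-1}\subset N_0\subset\dots\subset N\subset\RR^d$, and split the indices into three sets.
\begin{itemize}
\item $I_+=\{1,\dots,p\}$ indexes the vectors outside $N$, so that $p=d-\dim N$.
\item $I_0$ indexes the vectors in $N\setminus N_{-1}$. For $j\in I_0$, define $m_j$ by
$\xi_j\in N_{m_j}\setminus N_{m_j-1}$, and put $c_{j,\lambda}:=c_{\xi_j,\lambda,m_j}$ for
$\lambda\in\Lambda^0$.
\item $I_-$ indexes the vectors in $N_{-1}$.
\end{itemize}

Let $\cF_\CC$ be the complex span of the functions $t^\ell\ee^{\lambda t}$ with
$\lambda\in\Lambda^+$ and $\ell<m(\lambda)$. Let $\cF$ be the space of its real-valued
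elements, with the inner product
$\langle f,\varphi\rangle:=\int_{-\infty}^0f\varphi\,\dd t$ and norm $\|\cdot\|$. Its
dimension is $n_+:=\sum_{\lambda\in\Lambda^+}m(\lambda)$. We need three kinds of operators on
$\cF$ and $\cF_\CC$:
\[
 \tau_Tf:=f(T+\cdot),\qquad
 \rho_T(t^\ell\ee^{\lambda t}):=\ee^{\ii T\Im\lambda}\,t^\ell\ee^{\lambda t},\qquad
 (\Gamma_f\varphi)(t):=\int_{-\infty}^0f(t+s)\varphi(s)\,\dd s .
\]
The Hankel operator $\Gamma_f$ is symmetric on $\cF$ for $f\in\cF$. The closure $\GG$ of
$\{\rho_T:T\in\RR\}$ is a compact commutative group. By compactness, for each $D>0$ there are
integers $k_n\to\infty$ with $\rho_{k_nD}\to\id$. Hence each $g\in\GG$ is the limit of
$\rho_{T_n}$ for some $T_n\to\infty$.

\begin{Lem}\label{scal}
For $j\in I_+$ there are $v_j>0$, integers $k_j\ge0$ and $\RR^d$-valued polynomials $q_j$
with the following properties. For each $T>0$ the vectors
$\eta_j(T):=T^{-k_j}\ee^{-v_jT}q_j(T)$ form a basis of a complement of $N$. The limits
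\[
 f_j:=\lim_{T\to\infty}\rho_{-T}\tau_T\,y^+_{\eta_j(T)},\qquad j\in I_+,
\]
exist and are linearly independent in $\cF$.
\end{Lem}

The proof constructs these objects by finitely many steps of linear algebra. Our scaling
$R_T$ is the matrix with columns
\begin{equation}\label{R}
 \eta_j(T)\quad(j\in I_+),\qquad T^{-m_j-1}\xi_j\quad(j\in I_0),\qquad
 T^{-1/2}\xi_j\quad(j\in I_-).
\end{equation}

We next describe the limits. Define a random element $U$ of $\cF$ by
\begin{equation}\label{U}
 \langle U,\varphi\rangle=\int_{[0,r]}\varphi(-s)\,\nu(\dd s)
 +\int_0^\infty\varphi(-s)\,\dd W(s),\qquad\varphi\in\cF,
\end{equation}
and put
$U_\lambda:=\int\ee^{-\lambda s}\nu(\dd s)+\int_0^\infty\ee^{-\lambda s}\dd W(s)$ for
$\lambda\in\Lambda^+$. Let $V$ be a standard Gaussian element of $\cF$.

For $\lambda\in\Lambda^0$ with $\Im\lambda\ge0$, let $Z_{\lambda,0}$ be independent Wiener
processes with $\EE|Z_{\lambda,0}(s)|^2=s$. They are real for $\lambda=0$, and have
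independent, identically distributed real and imaginary parts otherwise. Put
\[
 Z_{\bar\lambda,0}:=\overline{Z_{\lambda,0}},\qquad
 Z_{\lambda,m}(s):=\int_0^s\frac{(s-u)^m}{m!}\,\dd Z_{\lambda,0}(u).
\]
For $g\in\GG$, and for $i,j$ in $I_+$, $I_0$ and $I_-$ respectively, set
\begin{align*}
 \Delta_j^+(g)&:=\langle\Gamma_{gf_j}U,V\rangle,&
 J_{ij}^+(g)&:=\langle\Gamma_{gf_i}U,\Gamma_{gf_j}U\rangle,\\
 \Delta_j^0&:=\sum_{\lambda\in\Lambda^0}c_{j,\lambda}
   \int_0^1Z_{\lambda,m_j}\,\dd\overline{Z_{\lambda,0}},&
 J_{ij}^0&:=\sum_{\lambda\in\Lambda^0}c_{i,\lambda}\overline{c_{j,\lambda}}
   \int_0^1Z_{\lambda,m_i}\overline{Z_{\lambda,m_j}}\,\dd s,\\
 \Delta^-&\sim\mathcal N(0,J^-),&
 J_{ij}^-&:=\int_0^\infty y_{\xi_i}(t)\,y_{\xi_j}(t)\,\dd t .
\end{align*}
Here $U$, $V$, $(Z_{\lambda,0})_\lambda$ and $\Delta^-$ are independent. Let $\Delta(g)$ be
the vector with these three blocks, and let $J(g)$ be the corresponding block diagonal matrix.

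\begin{Thm}\label{limit}
Let $\vartheta\in\RR^d$ be arbitrary, and use the scaling \eqref{R}. For each $g\in\GG$ the
pair $(\Delta(g),J(g))$ is quadratic. If $T_n\to\infty$ and $\rho_{T_n}\to g$, then
\[
 (\Delta_{T_n},J_{T_n})\distr(\Delta(g),J(g)).
\]
Thus the model is weakly LAQ at every point, and these pairs are exactly its limit points
under this scaling.
\end{Thm}

The classification involves two conditions. The first concerns the imaginary axis.
\begin{itemize}
\item[(M)] For every $\xi\in N$, each pole of $\widehat b_\xi/h$ on $\ii\RR$ is simple and has
a purely imaginary residue.
\end{itemize}
Equivalently, $m_j=0$ and $c_{j,\lambda}\in\ii\RR$ for all $j\in I_0$ and
$\lambda\in\Lambda^0$. In particular, (M) holds if $I_0=\emptyset$.

The second condition concerns the right half-plane. If $p\ge1$, there is a unique finite
expansion
\begin{equation}\label{det}
 \det\bigl(y_{\xi_i}^+(T+t_j)\bigr)_{i,j=1}^p
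 =\sum_{\kappa\in\CC}\sum_{\ell\ge0}T^\ell\ee^{\kappa T}\,w_{\kappa,\ell}(t_1,\dots,t_p).
\end{equation}
It is not identically zero, and a change of basis only multiplies it by a constant. Let
$(v^*,m^*)$ be the lexicographically largest pair $(\Re\kappa,\ell)$ with
$w_{\kappa,\ell}\ne0$, and put
\[
 K:=\{\kappa:\Re\kappa=v^*,\ w_{\kappa,m^*}\ne0\},\qquad
 H:=\{\Im\kappa:\kappa\in K,\ \Im\kappa>0\}.
\]
If $p=0$, put $H:=\emptyset$. A set of real numbers is called \emph{commensurable} if it lies
in $\omega\ZZ$ for some $\omega>0$; this includes the empty set.

We also use a moment condition, which holds for every deterministic or bounded initial
process:
\begin{itemize}
\item[(E)] $\EE\exp\bigl(c\sup_{t\in[-r,0]}X_0(t)^2\bigr)<\infty$ for all $c>0$.
\end{itemize}

\begin{Thm}\label{class}
Let $\vartheta\in\RR^d$ and assume {\rm(E)}. At $\vartheta$ the model is
\begin{itemize}
\item[{\rm(i)}] LAN if and only if $\widehat\mu_1/h,\dots,\widehat\mu_d/h$ have no poles in
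$\{\Re z\ge0\}$;
\item[{\rm(ii)}] weakly LAMN if and only if {\rm(M)} holds;
\item[{\rm(iii)}] LAQ if and only if $H=\emptyset$, and PLAQ if and only if $H$ is
commensurable;
\item[{\rm(iv)}] LAMN if and only if {\rm(M)} holds and $H=\emptyset$, and PLAMN if and only
if {\rm(M)} holds and $H$ is commensurable.
\end{itemize}
Condition {\rm(E)} is needed only for the necessity of the conditions on $H$.
\end{Thm}

\begin{Rem}\label{one}
Let $d=1$, $\mu_0=0$ and $\mu_1=a$. The number $v_\vartheta^*$ of \cite{BP17} is the largest
real part of a pole of $\widehat a/h$, or $-\infty$ if there is none. The single index lies
in $I_-$, $I_0$ or $I_+$ according as $v_\vartheta^*$ is negative, zero or positive. So
Theorems \ref{limit} and \ref{class} contain Theorems 3.1--3.3 of \cite{BP17}.

Suppose that $v_\vartheta^*>0$. Then \eqref{det} is the expansion of $y_1^+(T+t_1)$, and $H$
is the set $H_\vartheta$ of \cite{BP17}. Take $R_T=T^{-m^*}\ee^{-v^*T}$, and let
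$T_n\to\infty$ with $\ee^{\ii T_n\Im\lambda}\to g_\lambda$ for $\lambda\in K$. Whatever the
frequencies are, the limit is mixed normal with
\[
 J=\int_{-\infty}^0\Bigl(\frac1{m^*!}\sum_{\lambda\in K}
 g_\lambda\,c_{1,\lambda,m^*}\,U_\lambda\,\ee^{\lambda t}\Bigr)^2\dd t .
\]
Under (E), the sufficient conditions of \cite{BP17} for LAMN and PLAMN are also necessary.

If $v_\vartheta^*=0$, then LAMN holds exactly when the poles of $\widehat a/h$ on $\ii\RR$
are simple with purely imaginary residues.
\end{Rem}

\begin{Rem}\label{ex}
Both new situations in Remark \ref{one} occur. The function $h_0(z):=z+2+\ee^{-rz}$ has no
zeros with $\Re z\ge0$. It has infinitely many zeros by Hadamard's theorem, and at most two
of them are real by convexity. The non-real zeros are simple, because
$h_0'(\beta)=1+r(\beta+2)$ at a zero $\beta$. Also, at a zero $\beta$,
\[
 \frac{h_0(z)}{z-\beta}=1-\ee^{-r\beta}\int_{-r}^0\ee^{(z-\beta)u}\,\dd u .
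\]
Let $q$ be any real monic polynomial of even degree. Let $q_0$ be a real monic polynomial of
the same degree whose zeros are distinct non-real zeros of $h_0$. Expanding $q/q_0$ in
partial fractions shows that $h_0q/q_0=z-\widehat a(z)$ for a real finite signed measure $a$
on $[-r,0]$. For $\mu_1=a$ and $\vartheta=1$, the zeros of $h$ in $\{\Re z\ge0\}$ are
therefore those of $q$, and $\widehat a(\lambda)=\lambda$ at each of them.

The choice $q(z)=((z-1)^2+1)((z-1)^2+2)$ gives $H=\{1,\sqrt2\}$. Under (E), this model is
weakly LAMN but is not PLAQ for any scaling.

Now take $q(z)=(z^2+1)(z+\beta)^4$ with $\beta>0$, and keep $q_0$ fixed. The residue of
$\widehat a/h$ at $\ii$ is $q_0(\ii)/(2h_0(\ii)(\ii+\beta)^4)$. The argument of
$(\ii+\beta)^4$ runs through $(0,2\pi)$, so the residue is purely imaginary for a suitable
$\beta$. Then LAMN holds although $v_\vartheta^*=0$.
\end{Rem}

\begin{Rem}
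Condition (E) cannot be omitted. In Remark \ref{ex} take $q(z)=(z-1)^2+1$ and
$\lambda=1+\ii$, so that $H=\{1\}$. For $X_0(u)=\Re(c\,\ee^{\lambda u})$ a direct computation
gives $\int\ee^{-\lambda s}\nu(\dd s)=c\,h'(\lambda)/2$. Hence a complex Gaussian $c$ can be
chosen so that $U_\lambda$ has a rotation invariant law. The law of $(\Delta(g),J(g))$ is
then the same for all $g$, and LAMN holds.
\end{Rem}

For the extension of the model of \cite{GK99} to $d$ equidistant delays, the criterion can
be read off from the characteristic roots.

\begin{Cor}\label{equi}
Assume {\rm(E)}, let $d\ge2$, and let the drift be
$\vartheta_1X(t)+\vartheta_2X(t-1)+\dots+\vartheta_dX(t-d+1)$. To each
$\lambda\in\Lambda^+$, with $m=m(\lambda)$, attach the $m$ labels
\[
 (\Re\lambda,\,m-1),\ (\Re\lambda,\,m-3),\ \dots,\ (\Re\lambda,\,1-m).
\]
Order all labels lexicographically as $l_1\ge\dots\ge l_{n_+}$.
\begin{itemize}
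\item[{\rm(a)}] If $n_+\le d$, the model is LAQ. It is LAMN if, in addition, $n_+=d$ or
$\Lambda^0=\emptyset$.
\item[{\rm(b)}] If $n_+>d$ and $l_d>l_{d+1}$, the model is LAMN.
\item[{\rm(c)}] If $n_+>d$ and $l_d=l_{d+1}$, the model is weakly LAMN but not LAQ. It is
PLAMN if and only if the imaginary parts of the roots carrying the label $l_d$ are
commensurable.
\end{itemize}
\end{Cor}

In particular, for $d=2$, a simple real root followed by a simple conjugate pair in the open
right half-plane gives PLAMN, and no scaling improves this to LAMN.

\begin{Cor}\label{mle}
At every $\vartheta$, the maximum likelihood estimator $\widehat\vartheta_T$ exists and is
unique with probability tending to one. With the scaling \eqref{R}, if $T_n\to\infty$ and
$\rho_{T_n}\to g$, then
$R_{T_n}^{-1}(\widehat\vartheta_{T_n}-\vartheta)\distr J(g)^{-1}\Delta(g)$. Moreover, as
$T\to\infty$ without restriction,
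\[
 \int_0^T\bigl((\widehat\vartheta_T-\vartheta)^\top Y(t)\bigr)^2\dd t
 \distr\chi^2_{d-|I_0|}+(\Delta^0)^\top(J^0)^{-1}\Delta^0,
\]
where the two summands are independent. Under {\rm(M)} the limit is $\chi_d^2$.
\end{Cor}

\section{Proofs}

Since $x$ vanishes on $(-\infty,0)$, formula \eqref{sol} and the stochastic Fubini theorem
give
\begin{equation}\label{Yrep}
 Y_\xi(t)=\int_{[0,r]}y_\xi(t-s)\,\nu(\dd s)+\int_0^ty_\xi(t-s)\,\dd W(s),\qquad t\ge r .
\end{equation}
By \eqref{U}, for $f\in\cF$ and $t\in\RR$,
\begin{equation}\label{GU}
 (\Gamma_fU)(t)=\langle U,\tau_tf\rangle
 =\int_{[0,r]}f(t-s)\,\nu(\dd s)+\int_0^\infty f(t-s)\,\dd W(s).
\end{equation}
We write $C$ for finite constants that do not depend on $t$ or $T$.

\medskip\noindent{\bf Proof of Lemma \ref{scal}.}
For $v\in\Re\Lambda^+$, let $\Pi_v$ be the projection of $\cF$ that keeps the terms with
$\Re\lambda=v$. Put $M_v:=\{\xi:\Pi_{v'}y_\xi^+=0\text{ for all }v'>v\}$. In $M_v$ choose a
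basis of a complement of the kernel of $\xi\mapsto\Pi_vy_\xi^+$. Regard its elements as
constant polynomials $q_j$, and set $v_j:=v$. Taken over all $v$, these vectors form a basis
of a complement of $N$.

Fix $v$ and consider the indices with $v_j=v$. The functions
\[
 F_j(T):=\ee^{-vT}\rho_{-T}\tau_T\Pi_v\,y^+_{q_j(T)}
\]
are polynomials in $T$ with values in $\Pi_v\cF$, and they are linearly independent for each
$T$. We apply the usual column reduction of polynomial matrices, cf.\ Forney \cite{For}. Let
$k_j$ be the degree of $F_j$ and $f_j$ its leading coefficient. Suppose that
$\sum\beta_jf_j=0$ nontrivially. Choose $i$ with $k_i$ maximal subject to $\beta_i\ne0$, and
replace $q_i$ by $\sum_{\beta_j\ne0}\beta_jT^{k_i-k_j}q_j$. For every $T$ this is an
invertible change of basis, and it lowers $k_i$. After finitely many steps the $f_j$ are
therefore linearly independent.

The components of $y^+_{q_j(T)}$ with real part below $v$ contribute an exponentially small
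term to $\rho_{-T}\tau_Ty^+_{\eta_j(T)}$, so its limit is $f_j$. Finally, limits belonging to
different $v$ lie in different summands $\Pi_v\cF$.
\proofend

For a real vector $\alpha$ indexed by $I_0$, put
$G_\lambda:=\sum_{j\in I_0}\alpha_jc_{j,\lambda}Z_{\lambda,m_j}$. Then
\[
 \alpha^\top\Delta^0=\sum_{\lambda\in\Lambda^0}\int_0^1G_\lambda\,\dd\overline{Z_{\lambda,0}},
 \qquad
 \alpha^\top J^0\alpha=\sum_{\lambda\in\Lambda^0}\int_0^1|G_\lambda|^2\,\dd s .
\]

\begin{Lem}\label{quad}
For each $g\in\GG$ the pair $(\Delta(g),J(g))$ is quadratic. It is mixed normal if and only if
{\rm(M)} holds. If $\alpha\ne0$, then $\EE\exp(-s\,\alpha^\top J^0\alpha)=o(s^{-k})$ as
$s\to\infty$, for every $k$.
\end{Lem}

\noindent{\bf Proof.}
The three blocks are independent, so we may treat them separately.

The Laplace transform of $y_\xi$ is $\widehat b_\xi/h$, which is not identically zero for
$\xi\ne0$. Hence the Gram matrix $J^-$ is positive definite.

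By \eqref{GU}, the map $f\mapsto\Gamma_fU$ is triangular in the basis
$t^\ell\ee^{\lambda t}$, with diagonal entries $U_\lambda$. Given $X_0$, each $\Re U_\lambda$
is a nondegenerate Gaussian variable. So the map is almost surely invertible, and $J^+(g)$ is
almost surely positive definite. Given $U$, the vector $\Delta^+(g)$ has law
$\mathcal N(0,J^+(g))$. Thus the blocks indexed by $I_-$ and $I_+$ are mixed normal.

Now let $\alpha\ne0$ be indexed by $I_0$, and let $m$ be the least $m_j$ with $\alpha_j\ne0$.
The vector $\sum_{m_j=m}\alpha_j\xi_j$ lies in $N_m\setminus N_{m-1}$. Hence
$\beta:=\sum_{m_j=m}\alpha_jc_{j,\lambda}\ne0$ for some $\lambda\in\Lambda^0$. The $m$th
derivative of $G_\lambda$ is $\beta Z_{\lambda,0}$ plus a $C^1$ function. So, on the event
that no $Z_{\lambda,0}$ is $C^1$, we have $\alpha^\top J^0\alpha>0$ for all $\alpha\ne0$.

For the same $\lambda$ we have $G_\lambda(s)=\int_0^sq(s-u)\,\dd Z_{\lambda,0}(u)$ with a
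nonzero polynomial $q$, which is real if $\lambda=0$. Thus $\Re G_\lambda(s)$ has positive
conditional variance given the past up to any $s'<s$. The covariance operator of
$\Re G_\lambda$ on $L^2[0,1]$ therefore has infinitely many positive eigenvalues
$\epsilon_k$, and
\[
 \EE\exp(-s\,\alpha^\top J^0\alpha)\le\prod_k(1+2s\epsilon_k)^{-1/2}.
\]
This proves the last assertion.

The variable $\alpha^\top\Delta^0$ is the terminal value of a real martingale with quadratic
variation $\alpha^\top J^0\alpha$. The integrands are Gaussian with bounded variances, so
Novikov's condition holds on each interval of a sufficiently fine partition of $[0,1]$. This
implies that $\QQ_\alpha$ is a probability measure \cite[Corollary 3.5.14]{KS}. By Girsanov's
theorem,
\begin{equation}\label{gir}
 \dd Z_{\lambda,0}=G_\lambda\,\dd s+\dd B_\lambda,
\end{equation}
where the law of $(B_\lambda)_\lambda$ under $\QQ_\alpha$ is that of
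$(Z_{\lambda,0})_\lambda$ under $\PP$.

Suppose that (M) holds. Then $G_\lambda=\ii\beta_\lambda Z_{\lambda,0}$ with real
$\beta_\lambda=-\beta_{\bar\lambda}$, and \eqref{gir} gives
\[
 \ee^{-\ii\beta_\lambda s}Z_{\lambda,0}(s)=\int_0^s\ee^{-\ii\beta_\lambda u}\,\dd B_\lambda(u).
\]
These processes have the same joint law as the $B_\lambda$. Since $J^0$ depends only on the
moduli $|Z_{\lambda,0}|$, its law does not depend on $\alpha$, and the pair is mixed normal.
This is the mechanism behind the exact normality of the frequency estimator of Arat\'o,
Kolmogorov and Sinai \cite{AKS}.

Conversely, suppose that the pair is mixed normal. Fix $j\in I_0$ and $\lambda$ with
$c:=c_{j,\lambda}\ne0$, and put $m:=m_j$. Let $\alpha$ be $\beta\in\RR$ times the $j$th unit
vector. Solving \eqref{gir} gives
\[
 Z_{\lambda,m}(s)=\int_0^s\psi_{\beta c}(s-u)\,\dd B_\lambda(u),\qquad
 \psi_w(s):=\sum_{k\ge0}\frac{w^ks^{(m+1)k+m}}{((m+1)k+m)!}.
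\]
The $\QQ_\alpha$-expectation of $J^0_{jj}$ is finite and does not depend on $\beta$. Hence
$\int_0^1(1-s)|\psi_{\beta c}(s)|^2\dd s$ is bounded in $\beta$. As
$\psi_{\pm n^{m+1}c}(s)=n^{-m}\psi_{\pm c}(ns)$, it follows that
\[
 \int_0^{n/2}|\psi_{\pm c}(s)|^2\,\dd s=O(n^{2m+1}),\qquad n\to\infty .
\]
So the Laplace transforms $1/(z^{m+1}\mp c)$ of $\psi_{\pm c}$ are holomorphic in
$\{\Re z>0\}$. In other words, $z^{2m+2}=c^2$ has no root there. This forces $m=0$ and
$\Re c=0$. Every $j\in I_0$ has some $c_{j,\lambda}\ne0$, so (M) holds.
\proofend

\noindent{\bf Proof of Theorem \ref{limit}.}
In view of Lemma \ref{quad}, only the convergence remains to be proved. By conditioning and
dominated convergence, we may assume that $X_0$ is deterministic. Throughout, $T$ runs through
the sequence $(T_n)$, and $\|\cdot\|_T$ is the norm of $L^2[0,T]$. Let $Y_{T,j}$ be the $j$th
coordinate of $R_T^\top Y$.

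\emph{Step 1: leading terms.} Define $U_T$ by \eqref{U}, with the stochastic integral stopped
at $T/2$. Then $\EE\|U-U_T\|^2\to0$. On $[0,T]$ consider the adapted processes
\[
 \tY_j(t):=\begin{cases}
  T^{-1/2}\int_0^ty_{\xi_j}(t-s)\,\dd W(s), & j\in I_-,\\[1mm]
  T^{-m_j-1}\sum_{\lambda\in\Lambda^0}c_{j,\lambda}
   \int_0^t\frac{(t-s)^{m_j}}{m_j!}\ee^{\lambda(t-s)}\,\dd W(s), & j\in I_0,\\[1mm]
  \mathbf 1_{\{t>T/2\}}\,(\Gamma_{gf_j}U_T)(t-T), & j\in I_+ .
 \end{cases}
\]
We claim that
\begin{equation}\label{appr}
 \EE\|Y_{T,j}-\tY_j\|_T^2\to0 .
\end{equation}
The interval $[0,r]$ is negligible, since $R_T\to0$. On $[r,T]$ we use \eqref{Yrep} and
\eqref{yres}.

For $j\in I_-$ the difference is $O(T^{-1/2}\ee^{-\gamma t})$.

For $j\in I_0$ the term with $\nu$ is $O(T^{-1})$ uniformly on $[r,T]$. The difference between
$y_{\xi_j}(t)$ and $\sum_\lambda c_{j,\lambda}t^{m_j}\ee^{\lambda t}/m_j!$ has squared
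$\|\cdot\|_T$-norm $o(T^{2m_j+1})$. Its contribution to \eqref{appr} is thus
$T^{-2m_j-2}\cdot T\cdot o(T^{2m_j+1})=o(1)$.

For $j\in I_+$, comparing \eqref{Yrep} with \eqref{GU} gives, for $t\ge r$,
\begin{align*}
 Y_\xi(t)-(\Gamma_{y_\xi^+}U)(t)
 &=\int(y_\xi-y_\xi^+)(t-s)\,\nu(\dd s)+\int_0^t(y_\xi-y_\xi^+)(t-s)\,\dd W(s)\\
 &\quad-\int_t^\infty y_\xi^+(t-s)\,\dd W(s).
\end{align*}
The second moment of this difference is at most $C|\xi|^2(1+t)^C$. It is negligible for
$\xi=\eta_j(T)$, which is exponentially small. Moreover,
$(\Gamma_fU)(t)=(\Gamma_{\tau_Tf}U)(t-T)$, and $\tau_Ty^+_{\eta_j(T)}\to gf_j$ by Lemma
\ref{scal}. Since $\Gamma_fU$ is bilinear in $(f,U)$, and the elements of $\cF$ decay
exponentially at $-\infty$, \eqref{appr} follows.

The quantities $\EE\|\tY_j\|_T^2$ are bounded. By the It\^o isometry and the Cauchy--Schwarz
inequality, we may therefore replace $\Delta_T$ and $J_T$ by
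\[
 \widetilde\Delta_j:=\int_0^T\tY_j\,\dd W,\qquad
 \widetilde J_{ij}:=\int_0^T\tY_i\tY_j\,\dd t .
\]

\emph{Step 2: entries with an explosive index, and the stable information.} Define
$V_T\in\cF$ by $\langle V_T,\varphi\rangle=\int_{T/2}^T\varphi(t-T)\,\dd W(t)$. For
$i,j\in I_+$ we have
\[
 \widetilde\Delta_j=\langle\Gamma_{gf_j}U_T,V_T\rangle,\qquad
 \widetilde J_{ij}=\langle\Gamma_{gf_i}U_T,\Gamma_{gf_j}U_T\rangle+o_\PP(1).
\]
Let $i\in I_+$ and $j\notin I_+$. Then $\EE\int_0^{T-\sqrt T}\tY_i^2\,\dd t\to0$, while
$\EE\tY_j(t)^2\le C/T$ on $[0,T]$. Splitting the integral at $T-\sqrt T$ shows that
$\widetilde J_{ij}\to0$ in $L^1$.

For $i,j\in I_-$ we have
\begin{equation}\label{cov}
 |\EE\tY_i(t)\tY_j(t')|\le CT^{-1}\ee^{-\gamma|t-t'|}.
\end{equation}
As the processes are Gaussian, $\widetilde J_{ij}$ has variance $O(1/T)$. Its mean tends to
$J_{ij}^-$. It also follows from \eqref{cov} that
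\begin{equation}\label{osc}
 T^{-1/2}\int_{Ts}^{Ts'}\ee^{\lambda t}\,\tY_i(t)\,\dd t\to0\quad\text{in }L^2,\qquad
 i\in I_-,\quad\lambda\in\ii\RR,\quad0\le s<s'\le1 .
\end{equation}

\emph{Step 3: a joint central limit theorem.} For $\lambda\in\Lambda^0$ put
$Z_\lambda^T(s):=T^{-1/2}\int_0^{Ts}\ee^{-\lambda t}\,\dd W(t)$. We show that, in the sense of
finite-dimensional distributions,
\begin{equation}\label{clt}
 \bigl((Z_\lambda^T)_\lambda,\,U_T,\,V_T,\,(\widetilde\Delta_j)_{j\in I_-}\bigr)
 \distr\bigl((Z_{\lambda,0})_\lambda,\,U,\,V,\,\Delta^-\bigr).
\end{equation}
The first three components are jointly Gaussian. We have
$\overline{Z_\lambda^T}=Z_{\bar\lambda}^T$ and
\[
 \EE Z_\lambda^T(s)\overline{Z_{\lambda'}^T(s')}
 =\int_0^{s\wedge s'}\ee^{(\lambda'-\lambda)Tu}\,\dd u
 \to(s\wedge s')\mathbf 1_{\{\lambda=\lambda'\}} .
\]
The elements $U_T$ and $V_T$ are independent and converge in law to $U$ and $V$. Their
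covariances with $Z_\lambda^T(s)$ are $O(T^{-1/2})$. So the first three components converge
as claimed.

For the fourth we use an elementary case of the theorem of Peccati and Tudor \cite{PT}, which
we verify directly. A linear combination of the $\widetilde\Delta_j$, $j\in I_-$, has the form
\[
 S_T=T^{-1/2}\int_0^T\int_0^ty_\xi(t-s)\,\dd W(s)\,\dd W(t),\qquad\xi\in N_{-1}.
\]
Diagonalize the kernel $y_\xi(|t-s|)/(2\sqrt T)$ in a complete orthonormal basis of
$L^2[0,T]$. This gives $S_T=\sum_k\epsilon_k(\zeta_k^2-1)$ with independent standard normal
$\zeta_k$, where
\[
 \max_k|\epsilon_k|\le T^{-1/2}\int_0^\infty|y_\xi|\,\dd t\to0,\qquad
 2\sum_k\epsilon_k^2=\EE S_T^2\to\int_0^\infty y_\xi^2\,\dd t .
\]
A centred real linear functional of finitely many values of the first three components has
the form $S_T'=\sum_k\beta_k\zeta_k$, with $\sum\beta_k^2$ convergent as $T\to\infty$. Hence
\[
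 \EE\ee^{\ii(S_T+S_T')}
 =\prod_k\frac{\exp\bigl(-\ii\epsilon_k-\beta_k^2/(2-4\ii\epsilon_k)\bigr)}
 {\sqrt{1-2\ii\epsilon_k}}
 =\exp\Bigl(-\sum_k\epsilon_k^2-\frac12\sum_k\beta_k^2+o(1)\Bigr),
\]
which proves \eqref{clt}.

\emph{Step 4: the critical entries.} For $j\in I_0$,
\[
 \tY_j(t)=T^{-1/2}\sum_{\lambda\in\Lambda^0}c_{j,\lambda}\,\ee^{\lambda t}
 \int_0^1\phi_j(t/T,u)\,\dd Z_\lambda^T(u),\qquad
 \phi_j(s,u):=\frac{(s-u)^{m_j}}{m_j!}\mathbf 1_{\{u<s\}} .
\]
Replace $\phi_j$ by a real kernel $\phi_j'$ that is constant on the squares of a finite grid
and vanishes except on squares lying below the diagonal. Call the resulting adapted process
$\tY_j'$. Uniformly in $T$,
\[
 \EE\|\tY_j-\tY_j'\|_T^2\le C\|\phi_j-\phi_j'\|_{L^2([0,1]^2)}^2 .
\]
So the replacement changes $(\widetilde\Delta,\widetilde J)$ by an amount that is uniformly
small in $L^1$ when $\phi_j'$ is close to $\phi_j$. The same holds for $(\Delta^0,J^0)$. By the
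approximation theorem for weak convergence \cite[Theorem 3.2]{Bil}, it suffices to treat
fixed kernels $\phi_j'$.

Since $T^{-1/2}\ee^{\lambda t}\,\dd W(t)=\dd\overline{Z_\lambda^T}(t/T)$, the integral
$\int\tY_j'\,\dd W$ is a fixed polynomial in finitely many increments of the $Z_\lambda^T$.
The same polynomial in the increments of the $Z_{\lambda,0}$ is the modified $\Delta_j^0$.

For $i,j\in I_0$, the integral $\int\tY_i'\tY_j'\,\dd t=\int\tY_i'\,\overline{\tY_j'}\,\dd t$
is also a polynomial in these increments. Its terms with $\lambda\ne\lambda'$ carry factors
$\int_s^{s'}\ee^{(\lambda-\lambda')Tu}\,\dd u\to0$. Its terms with $\lambda=\lambda'$ give the
modified $J_{ij}^0$.

For $i\in I_-$ and $j\in I_0$, the integral $\int\tY_i\tY_j'\,\dd t$ is a finite linear
combination of increments multiplied by the quantities in \eqref{osc}. So it tends to zero in
probability.

The theorem now follows from Step 2, \eqref{clt} and the continuous mapping theorem.
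\proofend

The next four lemmas prepare the classification. The first reduces an arbitrary scaling to
ours.

\begin{Lem}\label{any}
Let $T_n\to\infty$ and $\rho_{T_n}\to g$. Suppose that, for some scaling $R_T'$, the
corresponding pairs $(\Delta_{T_n}',J_{T_n}')$ converge in distribution to a quadratic pair.
Then this pair has the law of $(A^\top\Delta(g),A^\top J(g)A)$ for some invertible
deterministic matrix $A$.
\end{Lem}

\noindent{\bf Proof.}
Put $A_n:=R_{T_n}^{-1}R_{T_n}'$. Then $\Delta_{T_n}'=A_n^\top\Delta_{T_n}$ and
$J_{T_n}'=A_n^\top J_{T_n}A_n$. With probability tending to one,
\[
 \|A_n\|^2\le\|J_{T_n}'\|\,\|J_{T_n}^{-1}\|,\qquad
 \|A_n^{-1}\|^2\le\|J_{T_n}\|\,\|(J_{T_n}')^{-1}\| .
\]
The right-hand sides are tight and the left-hand sides are deterministic. Hence a subsequence
of $(A_n)$ converges to an invertible matrix, and Theorem \ref{limit} applies.
\proofend

Let $L\subset\cF$ be the span of $f_1,\dots,f_p$.

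\begin{Lem}\label{wedge}
We have $\rho_tL=L$ for all $t$ if and only if $H=\emptyset$. We have $\rho_tL=L$ for some
$t>0$ if and only if $H$ is commensurable.
\end{Lem}

\noindent{\bf Proof.}
We may assume $p\ge1$. Identify $\varphi_1\wedge\dots\wedge\varphi_p\in\bigwedge^p\cF_\CC$
with the function $\det(\varphi_i(t_j))$. The exterior power is the direct sum of subspaces
$E_\kappa$, where $E_\kappa$ is spanned by the wedge products of functions
$t^\ell\ee^{\lambda t}$ whose exponents $\lambda$ add up to $\kappa$. On $E_\kappa$, the
operator $\tau_T$ acts as $\ee^{\kappa T}$ times a polynomial in $T$, and $\rho_T$ acts as the
scalar $\ee^{\ii T\Im\kappa}$. Thus $w_{\kappa,\ell}\in E_\kappa$, and \eqref{det} gives
\[
 T^{-m^*}\ee^{-v^*T}\rho_{-T}\tau_T\bigl(y_{\xi_1}^+\wedge\dots\wedge y_{\xi_p}^+\bigr)
 \to w:=\sum_{\kappa\in K}w_{\kappa,m^*}\ne0 .
\]
The left-hand side is a multiple of $\bigwedge_j\rho_{-T}\tau_Ty^+_{\eta_j(T)}$, which tends
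to $f_1\wedge\dots\wedge f_p\ne0$. Hence $w$ is a nonzero multiple of
$f_1\wedge\dots\wedge f_p$.

Consequently, $\rho_tL=L$ if and only if $w$ is an eigenvector of $\rho_t$. This happens
exactly when $\ee^{\ii t\Im\kappa}$ is the same for all $\kappa\in K$. Since $K=\overline K$,
such a common value must be $\pm1$. Both assertions follow.
\proofend

When all roots are simple, the next lemma is a case of Friedland's finiteness theorem for the
multiplicative inverse eigenvalue problem \cite{Fri}, applied to a Cauchy matrix. We adapt
that argument to multiple roots.

\begin{Lem}\label{fin}
For each finite set $\Sigma\subset\CC$, there are only finitely many $f\in\cF_\CC$ such that
all eigenvalues of $\Gamma_f$ lie in $\Sigma$.
\end{Lem}

\noindent{\bf Proof.}
We first show that $\Gamma_f$ is not nilpotent if $f\ne0$. The span $E$ of the translates of
$f$ is the solution space of $q(\dd/\dd t)\varphi=0$, for a polynomial $q$ of degree $k\ge1$
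whose zeros have positive real parts. Clearly $\Gamma_fE\subset E$. For $\varphi\in E$ and
$\Re z\ge0$,
\[
 \int_{-\infty}^0\ee^{zs}\varphi(s)\,\dd s=\frac{q_1(z)}{q(-z)}
\]
with a polynomial $q_1$ of degree less than $k$. If $\Gamma_f\varphi=0$, then
$\int_{-\infty}^0\psi\varphi\,\dd s=0$ for all $\psi\in E$. So the displayed function vanishes
at each zero of $q$, with at least the same multiplicity. Hence $q_1=0$ and $\varphi=0$. Thus
$\Gamma_f$ is injective on the nonzero invariant subspace $E$, and it is not nilpotent.

The spectral radius of $\Gamma_f$ is therefore a continuous, homogeneous function of $f$ that
is positive for $f\ne0$. So the set of $f$ for which $\Gamma_f$ has a given characteristic
polynomial is bounded. It is also an algebraic subset of $\cF_\CC\cong\CC^{n_+}$, and a
bounded complex affine algebraic set is finite. Only finitely many characteristic polynomials
have all their zeros in $\Sigma$.
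\proofend

\begin{Lem}\label{rigid}
Assume {\rm(E)}. Let $\GG_0$ be the set of $g\in\GG$ for which $J(\id)$ has the same law as
$A^\top J(g)A$ for some invertible deterministic $A$. Then $\{gL:g\in\GG_0\}$ is finite.
\end{Lem}

\noindent{\bf Proof.}
By \eqref{U}, $U=U^0+U^1$, where $U^1$ is standard Gaussian in $\cF$ and independent of $U^0$,
and $\|U^0\|\le C\sup|X_0|$. For $f\in\cF$, let $\sigma_1,\dots,\sigma_{n_+}$ be the
eigenvalues of $\Gamma_f$. Let $u_k$ be the coordinates of $U^0$ in an orthonormal eigenbasis.
For $s\ge0$,
\begin{equation}\label{Phi}
 \Phi_f(s):=\EE\ee^{-s\|\Gamma_fU\|^2}
 =\prod_k(1+2s\sigma_k^2)^{-1/2}\;
 \EE\exp\Bigl(-\sum_k\frac{s\sigma_k^2u_k^2}{1+2s\sigma_k^2}\Bigr).
\end{equation}
We draw two conclusions from this formula.

(a) The last expectation is at least $\EE\ee^{-\|U^0\|^2/2}>0$. So
$\liminf_{s\to\infty}s^{n_+/2}\Phi_f(s)>0$.

(b) The function $\Phi_f$ determines the set of nonzero values $\sigma_k^2$. Indeed, by (E),
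formula \eqref{Phi} continues $\Phi_f^2$ holomorphically to the complement in $\CC$ of the
points $-1/(2\sigma_k^2)$, $\sigma_k\ne0$. Let a real $s$ decrease to one of these points. The
singular terms in the exponent are then nonnegative, and the other terms are at least
$-Cu_k^2$. So the expectation stays bounded away from zero, while
$\prod_k|1+2s\sigma_k^2|^{-1}\to\infty$. None of these singularities is removable.

Now let $g\in\GG_0$, with a corresponding matrix $A$, and let $j\in I_+$. Write the $j$th
column of $A$ in blocks as $(\alpha^+,\alpha^0,\alpha^-)$. Put
$\widetilde f_j:=\sum_{i\in I_+}\alpha_i^+gf_i\in gL$. Comparing the $(j,j)$ entries and using
the independence of the blocks, we obtain
\[
 \Phi_{f_j}(s)=\Phi_{\widetilde f_j}(s)\;
 \ee^{-s(\alpha^-)^\top J^-\alpha^-}\;\EE\ee^{-s(\alpha^0)^\top J^0\alpha^0},\qquad s\ge0 .
\]
If $\alpha^-\ne0$ or $\alpha^0\ne0$, then by Lemma \ref{quad} the right-hand side decays faster
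than every power of $s$. This contradicts (a). Hence $\alpha^-=0$, $\alpha^0=0$ and
$\Phi_{\widetilde f_j}=\Phi_{f_j}$.

Since $A$ is invertible, $\widetilde f_1,\dots,\widetilde f_p$ is then a basis of $gL$. By
(b), each nonzero eigenvalue of $\Gamma_{\widetilde f_j}$ is, up to sign, an eigenvalue of
$\Gamma_{f_j}$. By Lemma \ref{fin}, each $\widetilde f_j$ belongs to a finite set that does
not depend on $g$.
\proofend

\noindent{\bf Proof of Theorem \ref{class}.}
The map $(\Delta,J)\mapsto(A^\top\Delta,A^\top JA)$, with $A$ invertible, preserves mixed
normality. So (ii) follows from Theorem \ref{limit} and Lemmas \ref{quad} and \ref{any}. The
same argument shows that (M) is necessary for LAMN and for PLAMN.

The condition in (i) means that $I_+=I_0=\emptyset$, and then LAN holds by Theorem
\ref{limit}. Otherwise, for each $g$, some diagonal entry of $J(g)$ is an unbounded random
variable. Lemma \ref{any} then excludes a deterministic limit.

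\emph{Sufficiency in {\rm(iii)} and {\rm(iv)}.} If $H=\emptyset$, put $[T]:=T$. If $H$ is
nonempty and commensurable, take $D>0$ with $\rho_DL=L$ and put $[T]:=D\lfloor T/D\rfloor$. In
both cases $\rho_{[T]}L=L$, by Lemma \ref{wedge}. Let $A_T$ be the matrix of $\rho_{-[T]}|_L$
in the basis $f_1,\dots,f_p$, extended by the identity on $I_0\cup I_-$. The matrices $A_T$
and their inverses are bounded, so $R_TA_T$ is a scaling.

Let $T_n\to\infty$ with $T_n-[T_n]=s$ fixed. Pass to a subsequence along which
$\rho_{[T_n]}\to g$. Then $\rho_{T_n}\to\rho_sg$ and $A_{T_n}\to A$, where
$\sum_{i\in I_+}A_{ij}f_i=g^{-1}f_j$ for $j\in I_+$. By Theorem \ref{limit} and the linearity
of $f\mapsto\Gamma_f$, the limit under the new scaling is
\[
 \bigl(A^\top\Delta(\rho_sg),\,A^\top J(\rho_sg)A\bigr)=\bigl(\Delta(\rho_s),\,J(\rho_s)\bigr).
\]
This does not depend on the subsequence. We obtain LAQ in the first case, where $s=0$, and
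PLAQ in the second. Under (M) the limits are mixed normal.

\emph{Necessity in {\rm(iii)} and {\rm(iv)}.} Suppose that, for some scaling, the pairs
converge to a quadratic pair along $T=kD$, $k\to\infty$. For each integer $n\ge0$, the
operator $\rho_{nD}$ is a limit point of $(\rho_{kD})_{k\ge1}$. By Lemma \ref{any}, the
limiting information has the law of $A_n^\top J(\rho_{nD})A_n$ for some invertible $A_n$.
Comparing with $n=0$ shows that $\rho_{nD}\in\GG_0$. By Lemma \ref{rigid}, two of the
subspaces $\rho_{nD}L$ coincide. So $\rho_tL=L$ for some $t>0$, and $H$ is commensurable by
Lemma \ref{wedge}.

If the convergence holds as $T\to\infty$ without restriction, the same argument gives
$\rho_t\in\GG_0$ for all $t$. The continuous curve $t\mapsto\rho_tL$ in the Grassmannian then
takes finitely many values. It is therefore constant, and $H=\emptyset$ by Lemma \ref{wedge}.
\proofend

\noindent{\bf Proof of Corollary \ref{equi}.}
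Here $\widehat b_\xi(z)=Q_\xi(\ee^{-z})$, where $Q_\xi$ runs through the real polynomials of
degree less than $d$. Every zero of $h$ satisfies $\lambda=Q_\vartheta(\ee^{-\lambda})$, so
distinct zeros have distinct values of $\ee^{-\lambda}$.

Let $0\le k_\lambda\le m(\lambda)$ for $\lambda\in\Lambda^+$, with $\sum k_\lambda\le d$. The
top $k_\lambda$ coefficients $c_{\xi,\lambda,\ell}$,
$m(\lambda)-k_\lambda\le\ell<m(\lambda)$, are related by an invertible triangular map to the
values $Q_\xi^{(i)}(\ee^{-\lambda})$, $i<k_\lambda$. By Hermite interpolation, these
$\sum k_\lambda$ functionals of $\xi$ are linearly independent over $\CC$. In particular
$p=\min(n_+,d)$, so (M) holds whenever $n_+\ge d$ or $\Lambda^0=\emptyset$. If $n_+\le d$, then
$L=\cF$, and $H=\emptyset$ by Lemma \ref{wedge}. This proves (a).

Let $n_+>d$. We first look at a single root of multiplicity $m$. The operator
$\ee^{-k\lambda T}\tau_T$ sends a wedge of $k$ functions $t^\ell\ee^{\lambda t}$ to a
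combination of such wedges. Each coefficient is a constant times $T$ raised to the decrease
in the sum of the powers $\ell$. The largest exponent is
\[
 k(m-k)=(m-1)+(m-3)+\dots+(m-2k+1).
\]
It occurs only from the $k$ highest to the $k$ lowest powers. The corresponding coefficient is
a nonzero multiple of the Wronskian of $T^{m-k},\dots,T^{m-1}$, so it does not vanish.

For $\sum k_\lambda=d$, consider the component of $y_{\xi_1}^+\wedge\dots\wedge y_{\xi_d}^+$
that has $k_\lambda$ factors at each $\lambda$. By the independence shown above, it contains
the wedge of the highest powers with a nonzero coefficient. Under $\tau_T$ it therefore becomes
$\exp(T\sum k_\lambda\lambda)$ times a polynomial of degree exactly
$\sum k_\lambda(m(\lambda)-k_\lambda)$. Components with different $(k_\lambda)$ lie in
independent invariant subspaces and cannot cancel. Hence $K$ consists of the sums
$\sum k_\lambda\lambda$ obtained by selecting $d$ largest labels, where $k_\lambda$ of the
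selected labels belong to $\lambda$.

If $l_d>l_{d+1}$, the selection is unique and invariant under conjugation, so $H=\emptyset$.
Otherwise, let $S$ be the set of roots carrying the label $l_d$. It is invariant under
conjugation and contains a non-real root. The numbers $\Im\kappa$, $\kappa\in K$, are the sums
$\sum_{\lambda\in S'}\Im\lambda$ over the subsets $S'\subset S$ of a fixed size strictly
between $0$ and $|S|$. Exchanging $\lambda$ and $\bar\lambda$ shows that $2\Im\lambda$ is a
difference of two such sums, for each $\lambda\in S$. Thus $H\ne\emptyset$, and $H$ is
commensurable if and only if $\{\Im\lambda:\lambda\in S\}$ is. Theorem \ref{class} now gives
(b) and (c).
\proofend

\noindent{\bf Proof of Corollary \ref{mle}.}
By Theorem \ref{limit}, $J_T$ is invertible with probability tending to one. On this event
$R_T^{-1}(\widehat\vartheta_T-\vartheta)=J_T^{-1}\Delta_T$, and the displayed integral equals
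$\Delta_T^\top J_T^{-1}\Delta_T$. Apply the continuous mapping theorem along sequences with
$\rho_{T_n}\to g$. Each mixed normal block contributes an independent chi-square variable,
whose number of degrees of freedom is the size of the block. So the law of
$\Delta(g)^\top J(g)^{-1}\Delta(g)$ does not depend on $g$, and the convergence holds along
the whole half-line. Under (M) all three blocks are mixed normal, by Lemma \ref{quad}.
\proofend

\end{document}
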